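# Attainable Rates for Least Squares Estimation of Probability Measures from Aggregate Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation of the distribution of a parameter in $[0,1]^p$ from $n$ noisy observations of the mean output of noninteracting individuals. Least squares is known to be consistent in the Prohorov metric. We determine how far this can be strengthened when individual outputs have $m\ge1$ continuous time derivatives. Under Gaussian errors, a nonincreasing rate $r_n$ is attainable in some such model if and only if $\sum n^{-2}r_n^{-2(m+1)p-2}<\infty$. Necessity holds for all estimators and adaptive sampling schemes, and for almost sure convergence at a fixed distribution. For sufficiency we construct a model, depending on $(r_n)$, in which unregularized least squares attains the rate with evenly spread sampling times and i.i.d. centered errors of finite variance. In that model a grid of order $r_n^{-p}$ nodes suffices, and refining it does not degrade the rate.

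Mathematics Subject Classification: 62G05, 62G20, 34A55, 93E24.

Key words: aggregate data; Prohorov metric; least squares; rates of convergence; lower bounds.

## 1 Motivation

Suppose that each member of a population evolves according to
$$\dot x=g(t,x;q),\qquad x(0)=x_0,\qquad 0\le t\le1. \tag{1.1}$$
The components of $(q,x_0)$ which vary between individuals form a vector $\theta\in\Theta=[0,1]^p$ with unknown distribution $P_0$. Let $y(t;\theta)$ be a scalar linear output of (1.1). When only the population mean can be measured, the data are
$$V_i=v(t_i;P_0)+\mathcal E_i,\qquad v(t;P)=\int_\Theta y(t;\theta)\,dP(\theta),\tag{1.2}$$
and a least squares estimator is
$$P_n\in\arg\min_{P\in\mathcal P(\Theta)}\sum_{i=1}^n\big(V_i-v(t_i;P)\big)^2.\tag{1.3}$$

Banks and Thompson [3, Theorem 4.3] prove, under continuity and identifiability assumptions, that $\rho(P_n,P_0)\to0$ almost surely, where $\rho$ is the Prohorov metric. They give no rate, and they leave open the number of nodes to be used in computing $P_n$. Consistency has since been extended to parabolic systems [2].

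Quantitative results exist for neighboring problems. Direct samples from $P_0$ give the Prohorov rate $n^{-1/(p+2)}$ [7]. Chen et al. [5] obtain nearly matching bounds for recovering a distribution from noisy Fourier coefficients. Ling and Zhang [12] give upper bounds for regularized solutions of first-kind equations with range in a Sobolev space. To our knowledge, the limit of what can be achieved over all models (1.1) has not been determined.

Three questions arise. How fast can $P_0$ be learned if the model, the sampling times and the estimator are all as favorable as possible? Can (1.3) reach that limit, although least squares over a convex set may be suboptimal [11]? How many nodes does it then need?

For outputs with $m\ge1$ continuous time derivatives and Gaussian errors, we show that a nonincreasing rate $r_n$ is attainable in some model exactly when
$$\sum_{n\ge1}\frac1{n^2r_n^{\kappa}}<\infty,\qquad \kappa=2(m+1)p+2.\tag{1.4}$$
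Each such rate is attained by (1.3) in a suitably constructed model. Thus $n^{-1/\kappa}(\log n)^a$ is attainable if and only if $a>1/\kappa$. A continuous $g$ already gives $m=1$, so no well-posed model (1.1) with continuous $g$ admits the rate $n^{-1/(4p+2)}$ at every $P_0$. If $g$ is $C^\infty$, no negative power of $n$ is possible.

Sections 2 and 3 collect the tools, and Section 4 proves the characterization. Section 5 treats the number of nodes. Section 6 treats jointly smooth models and merely continuous ones.

## 2 The Prohorov Metric and Nested Grids

We give $\Theta$ the maximum metric $d$. Write $F^\epsilon$ for the open $\epsilon$-neighborhood of $F$ and $\Delta_\theta$ for a Dirac measure. The distance $\rho(P,Q)$ is the infimum of those $\epsilon$ for which $P(F)\le Q(F^\epsilon)+\epsilon$ and $Q(F)\le P(F^\epsilon)+\epsilon$ for all Borel $F$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ the $\ell^1$ norm. Constants $c,C>0$ never depend on $n$, $P_0$ or a level index.

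**Lemma 2.1.** *Let $\theta_1,\dots,\theta_K$ have mutual distances at least $2\delta$. Let $P=\sum_kw_k\Delta_{\theta_k}+P'$ be a probability measure, where $w_k\ge0$ and $P'\ge0$ gives mass at most $2\delta$ to $\{\theta_1,\dots,\theta_K\}^{2\delta}$. If $\rho(Q,P)<\delta$, then $\sum_k|Q(\{\theta_k\}^\delta)-w_k|\le4\delta$.*

*Proof.* The balls $\{\theta_k\}^\delta$ are disjoint. Let $F$ consist of the $\theta_k$ for which the difference is negative. Since $P(F)\le Q(F^\delta)+\delta$, these contribute at most $\delta$. Let $G$ consist of the others. Since $Q(G^\delta)\le P(G^{2\delta})+\delta$, they contribute at most $3\delta$. □

For upper bounds we need nested partitions of unity whose nonzero refinement coefficients stay large even when the refinement ratio is large. Fix $B=2^{20}$. Let $\Phi$ be the Cantor function on $[0,1]$ determined by
$$\Phi(x)=\tfrac12\Phi(Bx)\ \text{ on }[0,\tfrac1B],\qquad \Phi=\tfrac12\ \text{ on }[\tfrac1B,1-\tfrac1B],\qquad \Phi(1-x)=1-\Phi(x).$$
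It is continuous and nondecreasing, and it increases by at most $2^{-s}$ on each $B$-adic interval of length $B^{-s}$. Put $\phi(x)=\Phi(1-|x|)$ on $[-1,1]$ and $\phi=0$ elsewhere. Then
$$\sum_{k\in\mathbb Z}\phi(x-k)=1,\qquad \phi(x)=\phi(Bx)+\tfrac12\sum_{0<|k|<B}\phi(Bx-k),\tag{2.1}$$
$$|\phi(x)-\phi(x')|\le2^{1-s}\quad\text{if }|x-x'|\le B^{-s},\quad s=0,1,\dots\tag{2.2}$$

Let $\Theta_j=\Theta\cap(B^{-j}\mathbb Z)^p$, which has $M_j=(B^j+1)^p$ points, and let $\Theta_\infty=\Theta$. For $z\in\Theta_j$ and a signed measure $\nu$, define
$$\phi_{j,z}(\theta)=\prod_{k=1}^p\phi\big(B^j(\theta_k-z_k)\big),\qquad x_j(\nu)=\Big(\int\phi_{j,z}\,d\nu\Big)_{z\in\Theta_j}.$$
If $\nu$ is carried by $\Theta_j$, then $x_j(\nu)$ is its vector of weights.

By (2.1), $x_j(\nu)=Rx_{j+1}(\nu)$, where $R_{zz'}=\phi_{j,z}(z')$. Each column of $R$ sums to one and has at most $2^p$ nonzero entries, all at least $2^{-p}$. If $\iota$ denotes extension by zero from $\Theta_j$ to $\Theta_{j+1}$, then $R\iota=I$.

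**Lemma 2.2.** *For $P,Q\in\mathcal P(\Theta)$ and $j\ge0$, we have $\rho(P,Q)\le2B^{-j}+|x_j(P-Q)|_1$.*

*Proof.* Let $P^j$ be the measure on $\Theta_j$ with weights $x_j(P)$, and let $h=B^{-j}$. The $\phi_{j,z}$ sum to one, and $\phi_{j,z}(\theta)>0$ implies $d(\theta,z)<h$. Hence $P^j(F)\le P(F^h)$ and $P(F)\le P^j(F^h)$, so $\rho(P,P^j)\le h$. The same holds for $Q$, and $\rho(P^j,Q^j)\le|x_j(P-Q)|_1$. □

## 3 Some Auxiliary Results

The first two lemmas limit the information carried by any collection of sampling times. They adapt the piecewise polynomial method of Birman and Solomyak [4]. We need error coefficients which are independent of the times and square summable over scales.

Let $f\in C^m[0,1]$, $m\ge1$. Let $F_s$ be the step function obtained by averaging $f^{(m)}$ over dyadic intervals of length $2^{-s}$. Define
$$\beta_s(f)=\sum_{l\ge s}2^{(s-l)/2}\|F_{l+1}-F_l\|_{L^2},\qquad \gamma_S(f)^2=2^{-S}\|f\|_\infty^2+\sum_{s=0}^S2^{s-S}\beta_s(f)^2.$$
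The differences $F_{l+1}-F_l$ are orthogonal, so Young's convolution inequality gives
$$\sum_{S\ge0}\gamma_S(f)^2\le C\|f\|_{C^m}^2.\tag{3.1}$$

**Lemma 3.1.** *For any $t_1,\dots,t_n\in[0,1]$ and $s\ge0$, there is a subspace $\mathcal Z_s\subset\mathbb R^n$ of dimension at most $k_s=(m+1)2^{s+1}$ such that, for every $f\in C^m[0,1]$,*
$$\operatorname{dist}\big((f(t_i))_i,\mathcal Z_s\big)^2\le2n\,2^{-2ms}\beta_s(f)^2.$$

*Proof.* For $1\le k<2^s$, cut $[0,1]$ at $k2^{-s}$ and at the order statistic $t_{(\lceil kn2^{-s}\rceil)}$. Assign each cut point to the piece on its right, so that the last piece may be a single point. There are at most $2^{s+1}$ pieces. Each contains at most $n2^{-s}$ of the times, counted with multiplicity, apart from those at its left endpoint. Let $\mathcal Z_s$ consist of the sample vectors of functions which are polynomials of degree at most $m$ on each piece.

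Put $G(t)=\int_0^t(f^{(m)}-F_s)$. On a piece $I$ with left endpoint $a$, the function $f^{(m-1)}-G$ is affine. So $f$ differs on $I$ from a polynomial of degree at most $m$ by the $(m-1)$-fold integral from $a$ of $G-G(a)$. This remainder vanishes at $a$ and is bounded by $2^{-s(m-1)}\operatorname{osc}_IG$.

The function $F_{l+1}-F_l$ integrates to zero on each dyadic interval of length $2^{-l}$. Its integral over a subinterval of $I$ is therefore at most $2^{(1-l)/2}\|F_{l+1}-F_l\|_{L^2(I)}$ in absolute value. Summing over $l\ge s$ and using Minkowski's inequality,
$$\sum_I(\operatorname{osc}_IG)^2\le2^{1-s}\beta_s(f)^2.$$
Multiplication by $n2^{-s}\cdot2^{-2s(m-1)}$ finishes the proof. □

**Lemma 3.2.** *There is $C_1=C_1(m)$ with the following property. Let $K=2^S$, let $\gamma_S(f_k)^2\le b$ for $1\le k\le K$, and let $X_{ik}=\omega f_k(t_i)$. If $C_1n\omega^2b\le K^{2m}$, then for all $t_1,\dots,t_n$,*
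$$\det(I+X^TX)\le(2e^{2m+2})^K.$$

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $X^TX$. For $s\le S$ we have $\beta_s(f_k)^2\le2^{-s}Kb$. Projecting the columns of $X$ onto $\mathcal Z_s$ gives a matrix of rank at most $k_s$, so
$$\sum_{l>k_s}\lambda_l\le2n\omega^2bK^2\,2^{-(2m+1)s}.$$
If $2k_0\le l\le K$, choose $s$ with $2k_s\le l<4k_s$. Then $s\le S$, and $k_s\lambda_l$ is at most the sum above. If $l<2k_0$, use $\lambda_l\le\operatorname{tr}X^TX\le n\omega^2bK^2$. In both cases
$$\lambda_l\le C_1n\omega^2bK^2l^{-2m-2}\le(K/l)^{2m+2}.$$
The determinant is thus at most $2^K(K^K/K!)^{2m+2}$, and $K^K/K!\le e^K$. □

The next lemma corrects the coarse moments of a probability vector while preserving positivity. It is an error bound of Hoffman's type [8]. What matters is that its constant does not involve $j$ or $B$.

**Lemma 3.3.** *Let $w$ and $x'$ be probability vectors on $\Theta_{j+1}$ and $\Theta_j$ respectively, and let $x=Rw$. There is a probability vector $w'$ with $Rw'=x'$ and $|w'-w|\le\Lambda|x'-x|$, where $\Lambda=3\cdot4^p$.*

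*Proof.* Put $e_z=(x_z-x_z')^+$ and $\eta_z=e_z/x_z\in[0,1]$, with $0/0=0$. Define
$$r_{z'}=w_{z'}\max\{\eta_z:R_{zz'}>0\},\qquad w'=w-r+\iota(x'-x+Rr).$$
We have $r\le w$ and $(Rr)_z\ge\eta_zx_z=e_z$, so $w'\ge0$. Also $Rw'=x'$, which implies that $w'$ has total mass one.

Coordinatewise, $0\le r\le\sum_zr^z$, where $r^z_{z'}=2^p\eta_zR_{zz'}w_{z'}$. Both $r^z$ and $Rr^z$ have $\ell^1$ norm $2^pe_z$. A node lies in the support of at most $2^p$ of the $r^z$. It lies in the support of at most $3^p$ of the $Rr^z$, because $Rr^z$ is carried by $z$ and its grid neighbors. By Cauchy–Schwarz, $|r|\le2^{p/2}2^p|e|$ and $|Rr|\le3^{p/2}2^p|e|$. Since $|e|\le|x'-x|$, the result follows. □

The last lemma is a standard random matrix estimate.

**Lemma 3.4.** *For each $W$ there is $C_2=C_2(W)\ge1$ such that the following holds. Given unit vectors $u_{kz}\in\mathbb R^W$, $1\le k\le N$, $1\le z\le M$, with $N\ge C_2M$, there are signs $\varepsilon_{kz}$ for which*
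$$\tfrac12N|x|^2\le\sum_k\Big|\sum_z\varepsilon_{kz}x_zu_{kz}\Big|^2\le\tfrac32N|x|^2\qquad\text{for all }x\in\mathbb R^M.$$

*Proof.* Take independent uniform signs and fix a unit vector $x$. The $N$ summands are independent with mean one. By Hoeffding's inequality in each coordinate, each exceeds $s$ with probability at most $2We^{-s/(2W)}$. By Bernstein's inequality for subexponential variables [15, Ch. 2], their average differs from one by more than $1/4$ with probability at most $2e^{-cN}$.

Take a union bound over a $1/4$-net of the sphere with at most $9^M$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. □

## 4 Attainable Rates of Convergence

We say that $y$ is a *model of order $m$* if $\partial_t^ky$ is continuous on $[0,1]\times\Theta$ for $0\le k\le m$. This holds for (1.1) whenever $g\in C^{m-1}$ and the solution exists and is continuous on $[0,1]\times\Theta$. Conversely, for $m\ge1$ every such $y$ solves an equation (1.1), namely the one with right side $\partial_ty(t;\theta)$. The model is *identifiable* if $P\mapsto v(\cdot;P)$ is injective.

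A *procedure* consists of measurable rules which choose each time $t_i$ from $V_1,\dots,V_{i-1}$ and each estimate $\tilde P_n\in\mathcal P(\Theta)$ from $V_1,\dots,V_n$. We use the following assumptions.

(H1) The errors are i.i.d. with mean zero and finite variance $\sigma^2$.

(H2) The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$.

(H3) The times form a deterministic sequence, and $D_n=\sup_{0\le t\le1}\big|n^{-1}\#\{i\le n:t_i\le t\}-t\big|$ satisfies $D_n\le C\log(2n)/n$.

The van der Corput sequence satisfies (H3) [10, Ch. 2]. Under (H1) and (H3), an identifiable model of order $m$ satisfies assumptions (A1)–(A7) of [3], with Lebesgue measure as the limiting sampling distribution.

**Theorem 4.1.** *Let $p,m\ge1$ be integers, let $\kappa=2(m+1)p+2$, and let $(r_n)$ be positive and nonincreasing. The following are equivalent:*

1. *$\sum_nn^{-2}r_n^{-\kappa}<\infty$.*
2. *There is an identifiable model of order $m$ in which, under (H1) and (H3), least squares satisfies $\rho(P_n,P_0)=O(r_n)$ almost surely and in mean, uniformly in $P_0$.*
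3. *Under (H2), some procedure in some model of order $m$ satisfies $\Pr\{\rho(\tilde P_n,P_0)=O(r_n)\}>0$ for every $P_0$.*
4. *Under (H2), some procedure in some model of order $m$ satisfies $E\rho(\tilde P_n,P_0)=O(r_n)$ for every $P_0$.*

*In 3 and 4 the implied constants may depend on $P_0$.*

Clearly 2 implies 3 and 4. Section 4.1 shows that each of these implies 1. Sections 4.2 and 4.3 show that 1 implies 2.

### 4.1 A Lower Bound for Every Model

As with individual lower bounds in regression [1], one prior must serve for all sample sizes. We use a purely atomic prior, so that Lemma 2.1 applies at every scale.

**Theorem 4.2.** *For each model of order $m\ge1$ there is a prior $\pi$ on $\mathcal P(\Theta)$ such that, under (H2), every procedure satisfies*
$$\int E_{P_0}\sum_{n\ge1}\frac1{n^2\rho(\tilde P_n,P_0)^\kappa}\;d\pi(P_0)\le C,$$
*where $C<\infty$ depends only on the model, $m$ and $\sigma$.*

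*Proof.* We first construct the prior. Let $A\ge16e^{m+3}$ be a power of two. For $j\ge1$ put $h_j=A^{-j}$ and $K_j=(A^j/16)^p=2^{S_j}$. Let $f_\theta=y(\cdot;\theta)-y(\cdot;0)$ and
$$b_j=2^{-j}+2\int_\Theta\gamma_{S_j}(f_\theta)^2\,d\theta.$$
By (3.1), $\sum b_j<\infty$. By Markov's inequality, the set $\{\theta:\gamma_{S_j}(f_\theta)^2\le b_j\}$ has volume at least $1/2$.

For $j=1,2,\dots$, choose points $\theta_{j1},\dots,\theta_{jK_j}$ successively in this set. Require each to have distance at least $h_j$ from $0$ and from all points already chosen, at any level. This is possible because the excluded volume is at most $2K_j(2h_j)^p\le1/4$. Let $\pi$ be the law of
$$P_u=\Delta_0+\sum_{j\ge1}\frac{h_j}{K_j}\sum_{k=1}^{K_j}u_{jk}\,(\Delta_{\theta_{jk}}-\Delta_0),$$
where the $u_{jk}$ are independent and uniform on $[0,1]$. Since $\sum h_j<1$, $P_u$ is a probability measure.

Next we show that, under the joint law of $u$ and the data,
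$$\Pr\{\rho(\tilde P_n,P_u)<h_{j+1}\}\le2^{-K_j}\quad\text{if}\quad n\le n_j:=\frac{\sigma^2K_j^{2m+2}}{C_1h_j^2b_j}=\frac{c\,h_j^{-\kappa}}{b_j}.\tag{4.1}$$
Condition on all levels other than $j$, and write $K=K_j$ and $w=(u_{jk})_k$.

The finer levels have total mass at most $2h_{j+1}$. The coarser atoms and $0$ are at distance at least $h_j$ from the level $j$ points. So Lemma 2.1 applies with $\delta=h_{j+1}$. For any fixed $Q$, it places the set $\{w:\rho(Q,P_u)<h_{j+1}\}$ inside an $\ell^1$ ball of radius $4K/A$. This ball has volume
$$(8K/A)^K/K!\le(8e/A)^K.\tag{4.2}$$

The mean function is affine in $w$, and so it is defined for all $w\in\mathbb R^K$. Let $\mathcal L_w(\vec v)$ be the resulting density of $(V_1,\dots,V_n)$. We compare it with the probability density $\bar{\mathcal L}=\int\mathcal L_w\,dN(0,I)(w)$, a device familiar from online regression [9].

For fixed $\vec v$ the times are fixed. The function $-2\log\mathcal L_w(\vec v)+|w|^2$ is then quadratic in $w$ with matrix $I+X^TX$, where $X_{ik}=h_jf_{\theta_{jk}}(t_i)/(K\sigma)$. Gaussian integration gives
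$$\bar{\mathcal L}(\vec v)=\det(I+X^TX)^{-1/2}\max_w\mathcal L_w(\vec v)e^{-|w|^2/2}.$$
If $n\le n_j$, Lemma 3.2 therefore yields $\mathcal L_w\le e^{(m+2)K}\bar{\mathcal L}$ for all $w\in[0,1]^K$. Integrate first in $w$, using (4.2), and then in $\vec v$. The probability in (4.1) is at most $(8e^{m+3}/A)^K\le2^{-K}$, as claimed.

Finally, every $\rho\ge0$ satisfies $\rho^{-\kappa}\le h_2^{-\kappa}+\sum_{j\ge1}h_{j+2}^{-\kappa}1\{\rho<h_{j+1}\}$. Since $\sum_jh_j^{-\kappa}2^{-K_j}<\infty$, (4.1) gives
$$\sum_nn^{-2}E\rho(\tilde P_n,P_u)^{-\kappa}\le C+C\sum_jh_j^{-\kappa}\sum_{n>n_j}n^{-2}\le C+C\sum_jb_j<\infty.\qquad\square$$

In particular, each procedure has a fixed $P_0$ at which the expected series is finite. At that $P_0$ the series converges almost surely, so 3 implies 1. By Jensen's inequality $(E\rho)^{-\kappa}\le E\rho^{-\kappa}$, so 4 implies 1.

### 4.2 Construction of the Model

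Assume (1.4). Replacing $r_n$ by $\min\{r_n,n^{-1/(2\kappa)}\}$ preserves (1.4), and monotonicity gives $r_n^{-\kappa}/n\le\sum_{k\ge n}k^{-2}r_k^{-\kappa}$. We may therefore assume
$$cn^{-1/\kappa}\le r_n\le n^{-1/(2\kappa)}.\tag{4.3}$$

Let $J(n)$ be the least $j\ge0$ with $B^{-j}\le r_n$. Define $\tilde a_j>0$ by $\tilde a_j^2=B^{\kappa j}/\min\{n:J(n)\ge j\}$. Then
$$\sum_j\tilde a_j^2\le\sum_nn^{-2}\sum_{j\le J(n)}B^{\kappa j}\le C\sum_nn^{-2}r_n^{-\kappa}<\infty.$$
The numbers $a_j=\sum_{l\ge j}2^{j-l}\tilde a_l$ consequently satisfy
$$\sum_ja_j^2<\infty,\qquad a_{j+1}\le2a_j,\qquad n\,a_{J(n)}^2\ge B^{\kappa J(n)}.\tag{4.4}$$

Daubechies [6] constructs compactly supported orthonormal wavelets of every finite smoothness. Take such a $\psi\in C^{m+1}(\mathbb R)$ supported in $[0,2^s]$ for some integer $s\ge0$, and put $\Psi(t)=2^{s/2}\psi(2^st)$. Then $\Psi$ is supported in $[0,1]$. Let $N_0\ge2^{p+1}C_2(2)$ be a power of two, and let $N_j=N_0B^{jp}$. The functions
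$$\Psi_{jk}(t)=N_j^{1/2}\Psi(N_jt-k),\qquad j\ge0,\quad0\le k<N_j,$$
belong to the wavelet system, so they are orthonormal in $L^2[0,1]$.

For $z\in\Theta_j$ put $\chi_{j,z}=\phi_{j,z}-\phi_{j-1,z}$, omitting the second term if $j=0$ or $z\notin\Theta_{j-1}$. The integrals of these functions against $\nu$ form the vector
$$d_j(\nu)=x_j(\nu)-\iota x_{j-1}(\nu),\qquad x_{-1}=0.$$
It vanishes if $\nu$ is carried by $\Theta_{j-1}$. With $\alpha_j=a_jN_j^{-m}$, the model is
$$y=\sum_{j\ge0}y_j,\qquad y_j(t;\theta)=\alpha_j\sum_{k<N_j}\sum_{z\in\Theta_j}U^j_{kz}\,\Psi(N_jt-k)\,\chi_{j,z}(\theta).\tag{4.5}$$

The $m$th derivative of $y_j$ has size $a_j$, and $\sum a_j$ may diverge. To obtain convergence we read the two halves of the time interval as coordinates in a plane, and make each increment nearly perpendicular to the preceding sum. This use of perpendicular increments goes back to Nash [13] and is central in Tao [14].

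**Proposition 4.3.** *The matrices $U^j$ can be chosen, with entries in $[-1,1]$, so that (4.5) is an identifiable model of order $m$ and the coefficient vectors $c_j(\nu)=(\int_0^1v(t;\nu)\Psi_{jk}(t)\,dt)_k$ satisfy*
$$\tfrac12\alpha_j|d_j(\nu)|\le|c_j(\nu)|\le\alpha_j|d_j(\nu)|.\tag{4.6}$$

*Proof.* Choose $0=j_0<j_1<\cdots$ with $\sum_{j\ge j_s}a_j^2\le4^{-s}$ for $s\ge1$. For $k<N_j/2$ write $u^j_{kz}=(U^j_{kz},U^j_{k+N_j/2,z})\in\mathbb R^2$. For $t\in[0,\frac12]$ put
$$f_j(t,\theta)=\big(\partial_t^my_j(t;\theta),\,\partial_t^my_j(t+\tfrac12;\theta)\big)=a_j\sum_{k<N_j/2}\sum_zu^j_{kz}\Psi^{(m)}(N_jt-k)\chi_{j,z}(\theta).$$

We proceed by induction on $j$. If $j_s\le j<j_{s+1}$, let $T_j=\sum_{j_s\le l<j}f_l$. Choose each $u^j_{kz}$ to be a unit vector perpendicular to $T_j(k/N_j,z)$. Its sign is still free. By Lemma 3.4 the signs can be chosen so that
$$\tfrac14N_j|x|^2\le|U^jx|^2\le N_j|x|^2\quad\text{for all }x.$$
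The series (4.5) converges uniformly, and $c_j(\nu)=\alpha_jN_j^{-1/2}U^jd_j(\nu)$. This gives (4.6).

Since $\sum_z|\chi_{j,z}|\le2$, the scalar coefficients of the vectors $u^j_{kz}$ in $f_j(t,\theta)$ have absolute sum at most $Ca_j$. If the coefficient of $u^j_{kz}$ is nonzero, then $|t-k/N_j|\le1/N_j$ and $d(\theta,z)\le B^{1-j}$. For $l<j$, the function $f_l$ has Lipschitz constant $Ca_lN_l$ in $t$, and only boundedly many $\chi_{l,z'}$ are nonzero at any point. By (2.2),
$$|f_l(t,\theta)-f_l(k/N_j,z)|\le Ca_l\big(N_l/N_j+2^{l-j}\big)\le Ca_l2^{l-j}.$$
Perpendicularity now bounds $|T_j\cdot f_j|$ by $Ca_j\sum_{j_s\le l<j}2^{l-j}a_l$. Hence, at every point,
$$|T_j+f_j|^2\le|T_j|^2+Ca_j\sum_{j_s\le l\le j}2^{l-j}a_l.$$

Sum over $j$ and use $2a_ja_l\le a_j^2+a_l^2$. Every partial sum within block $s$ has squared norm at most $C\sum_{j\ge j_s}a_j^2\le C4^{-s}$. Thus $\sum_j\partial_t^my_j$ converges uniformly. The lower derivatives of $y_j$ are $O(a_j/N_j)$, so their series converge as well. Therefore $y$ has order $m$.

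If $v(\cdot;P-Q)=0$, then (4.6) gives $x_j(P-Q)=0$ for all $j$. Lemma 2.2 gives $P=Q$. □

Define $e_\ell(\nu)^2=\sum_{j\le\ell}|c_j(\nu)|^2$. By (4.4), $\alpha_{j+1}/\alpha_j\le2B^{-mp}\le1/2$. Together with (4.6) this gives
$$|x_\ell(\nu)|\le\sum_{j\le\ell}|d_j(\nu)|\le4e_\ell(\nu)/\alpha_\ell.\tag{4.7}$$

### 4.3 Rate of the Least Squares Estimator

We first bound the noise. Put
$$\xi_j=\Big(\frac1n\sum_{i\le n}\mathcal E_i\Psi_{jk}(t_i)\Big)_k,\qquad\zeta_\ell^2=\sum_{j\le\ell}|\xi_j|^2,\qquad Y_{j,n}=\frac n{N_j}|\xi_j|^2,$$
$$Z_n^2=1+\frac1n\sum_{i\le n}\mathcal E_i^2+\sum_{j\ge0}2^{-|j-J(n)|}Y_{j,n}.$$
None of these variables depends on $P_0$.

**Lemma 4.4.** *Under (H1) and (H3), $\sup_nEZ_n^2<\infty$, and $\sup_nZ_n<\infty$ almost surely. If $0\le\tau\le\frac12B^{-p/2}$ and $J=J(n)$, then*
$$\sum_{k\ge0}\tau^k\zeta_{J+k}\le CZ_n\sqrt{N_J/n}.\tag{4.8}$$

*Proof.* By Cauchy–Schwarz, the square of the left side of (4.8) is at most
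$$2\sum_k2^{-k}B^{-pk}\zeta_{J+k}^2=\frac{2N_J}n\sum_k2^{-k}\sum_{j\le J+k}B^{-p(J+k-j)}Y_{j,n}\le\frac{CN_J}n\sum_j2^{-|j-J|}Y_{j,n}.$$
This proves (4.8).

Next write $nY_{j,n}=\sum_{i,i'\le n}\mathcal K_j(t_i,t_{i'})\mathcal E_i\mathcal E_{i'}$, where $\mathcal K_j(t,t')=\sum_k\Psi(N_jt-k)\Psi(N_jt'-k)$. This kernel is bounded by $\|\Psi\|_\infty^2$ and vanishes when $|t-t'|>1/N_j$. Hence $EY_{j,n}\le C$, and so $EZ_n^2\le C$.

The diagonal terms contribute at most $Cn^{-1}\sum_{i\le n}\mathcal E_i^2$ to each $Y_{j,n}$. This is almost surely bounded, by the strong law.

The off-diagonal part $O_{j,n}$ of $nY_{j,n}$ is a martingale in $n$. Counting pairs of times within distance $1/N_j$ gives $EO_{j,n}^2\le Cn^2(N_j^{-1}+D_n)$. By Doob's inequality, $O^*_{j,s}=2^{-s}\max_{n\le2^{s+1}}|O_{j,n}|$ satisfies
$$EO^*_{j,s}\le C(4^{-j}+2^{-s/4}).$$
For $2^s\le n<2^{s+1}$, (4.3) gives $cs\le J(n)\le C(s+1)$. The off-diagonal contribution to every $Z_n^2$ is therefore bounded by
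$$\sum_{s\ge0}\ \sum_{cs\le J\le C(s+1)}\ \sum_{j\ge0}2^{-|j-J|}O^*_{j,s},$$
which has finite expectation. □

Least squares also fits noise at levels finer than $J(n)$. We must show that this does not spoil the coarse levels. The following theorem treats (1.3) and its grid versions together.

**Theorem 4.5.** *Assume (1.4), (H1) and (H3), and let $y$ be the model of Proposition 4.3. For all $n$, all $P_0$, and all $L\in\{0,1,\dots,\infty\}$, every minimizer $\hat P$ of the least squares criterion over $\mathcal P(\Theta_L)$ satisfies*
$$\rho(\hat P,P_0)\le2B^{-L}+CZ_nr_n,$$
*with $C$ independent of $L$.*

*Proof.* Put $\nu=\hat P-P_0$ and $e_\ell=e_\ell(\nu)$. We construct a competitor at each level, derive a system of inequalities for the $e_\ell$, and solve it. All level indices below, other than $L$, are finite.

Fix $\ell\le L$ and set $x'_\ell=x_\ell(P_0)$. Apply Lemma 3.3 successively, with $w=x_{j+1}(\hat P)$. This produces probability vectors $x'_j$ with $Rx'_{j+1}=x'_j$ and
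$$|x'_j-x_j(\hat P)|\le\Lambda^{j-\ell}|x_\ell(\nu)|,\qquad j\ge\ell.$$
Let $Q_j$ be the measure on $\Theta_j$ with weights $x'_j$. Take $Q=Q_L$ if $L<\infty$, and take a weak limit point of the $Q_j$ otherwise. Then $Q\in\mathcal P(\Theta_L)$ and $x_j(Q)=x'_j$ for $\ell\le j\le L$. Also $x_j(Q)=x_j(P_0)$ for $j\le\ell$.

Let $\Gamma=\hat P-Q$ and $q=2\Lambda B^{-mp}$. By (4.6) and (4.7),
$$c_j(\Gamma)=c_j(\nu)\ \ (j\le\ell),\qquad|c_j(\Gamma)|\le8q^{j-\ell}e_\ell\ \ (\ell<j\le L),\qquad c_j(\Gamma)=0\ \ (j>L).\tag{4.9}$$

Since $\mathcal P(\Theta_L)$ is convex, optimality of $\hat P$ gives
$$\frac1n\sum_i\big(v(t_i;\nu)-\mathcal E_i\big)v(t_i;\Gamma)\le0.\tag{4.10}$$
Koksma's inequality [10, Ch. 2] states that $|n^{-1}\sum f(t_i)-\int_0^1f|\le D_n\int_0^1|f'|$ for $f\in C^1$. Apply it to $f=v(\cdot;\nu)v(\cdot;\Gamma)$, whose derivative is bounded by a constant of the model. By orthonormality, (4.10) becomes
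$$\sum_j\big(c_j(\nu)-\xi_j\big)\cdot c_j(\Gamma)\le CD_n.\tag{4.11}$$
Inserting (4.9), we obtain
$$e_\ell^2\le\zeta_\ell e_\ell+8e_\ell\sum_{\ell<j\le L}q^{j-\ell}(e_j+\zeta_j)+CD_n.$$
Hence, for every $\ell\le L$,
$$e_\ell\le\zeta_\ell+8\sum_{\ell<j\le L}q^{j-\ell}(e_j+\zeta_j)+C\sqrt{D_n}.\tag{4.12}$$

Put $\tau=17q$. Since $B^{p/2}=1024^p\ge68\Lambda$ and $m\ge1$, we have $\tau\le\frac12B^{-p/2}$. Let $J=J(n)$ and $\ell_0=\min\{J,L\}$, and define
$$\Sigma_e=\sum_{\ell_0\le\ell\le L}\tau^{\ell-\ell_0}e_\ell,\qquad\Sigma_\zeta=\sum_{\ell_0\le\ell\le L}\tau^{\ell-\ell_0}\zeta_\ell.$$
The first sum is finite because $e_\ell\le2\|y\|_\infty$. Multiply (4.12) by $\tau^{\ell-\ell_0}$ and sum. As $\sum_{k\ge1}(q/\tau)^k=1/16$,
$$\Sigma_e\le\Sigma_\zeta+\tfrac12(\Sigma_e+\Sigma_\zeta)+C\sqrt{D_n}.$$
Thus $e_{\ell_0}\le3\Sigma_\zeta+C\sqrt{D_n}$.

The sequence $\zeta_\ell$ is nondecreasing, so (4.8) bounds $\Sigma_\zeta$. By (H3) and (4.3), $D_n\le CN_J/n$. Therefore $e_{\ell_0}\le CZ_n\sqrt{N_J/n}$. Using (4.7), (4.4) and $\kappa/2=(m+1)p+1$,
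$$|x_{\ell_0}(\nu)|_1\le\frac{4M_J^{1/2}e_{\ell_0}}{\alpha_J}\le CZ_n\frac{N_J^{m+1}}{a_J\sqrt n}\le CZ_nB^{-J}.\tag{4.13}$$
Lemma 2.2 at level $\ell_0$ finishes the proof, since $B^{-J}\le r_n$ and $Z_n\ge1$. □

Taking $L=\infty$ and using Lemma 4.4 shows that 1 implies 2. This completes the proof of Theorem 4.1.

## 5 Computational Approximation

In computation, the measure is restricted to $M$ nodes and $y$ is replaced by a numerical solution. The result is a quadratic program for the weights. Banks and Thompson [3, Section 5] describe a trade-off between accuracy and ill-conditioning as $M$ grows. In the models just constructed, the required order of $M$ can be identified, and the required accuracy of the numerical solution does not depend on $M$.

**Theorem 5.1.** *Under the assumptions of Theorem 4.5, let $\tilde y$ be continuous with $\|\tilde y-y\|_\infty\le1/n$. Let $L<\infty$ and $M=M_L$. Every minimizer $\hat P$ over $\mathcal P(\Theta_L)$ of the least squares criterion computed from $\tilde y$ satisfies*
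$$\rho(\hat P,P_0)\le4M^{-1/p}+CZ_nr_n,$$
*with $C$ independent of $M$. Conversely, if $P_0$ is uniform, every probability measure $Q$ with at most $M$ atoms and no other mass satisfies $\rho(Q,P_0)\ge\frac14M^{-1/p}$.*

*Proof.* Replacing $y$ by $\tilde y$ in the criterion changes the left side of the optimality condition (4.10) by at most $Cn^{-1}(1+n^{-1}\sum|\mathcal E_i|)\le CZ_n^2/n$. So (4.11) holds with $D_n+Z_n^2/n$ in place of $D_n$. This quantity is at most $CZ_n^2N_J/n$, and the rest of the proof is unchanged. Finally $2B^{-L}\le4M^{-1/p}$.

For the converse, let $\epsilon>\rho(Q,P_0)$. Applying the definition of $\rho$ to the support of $Q$ gives $1\le M(2\epsilon)^p+\epsilon$. This fails for $\epsilon\le\frac14M^{-1/p}$. □

Thus, for $r_n\to0$, order $r_n^{-p}$ nodes are necessary however they are placed, and a grid of that order suffices in these models. Every finer grid $\Theta_L$ gives the same bound. This includes $M>n$, where the Hessian of the quadratic program is singular.

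## 6 Extensions to Other Model Classes

The model (4.5) is rough as a function of $\theta$. Joint smoothness does not change the attainable rates, provided that we may filter the data before fitting. Consequently (1.4) is also the exact criterion for well-posed equations (1.1) with $g\in C^{m-1}$.

**Theorem 6.1.** *Let $m\ge1$, and let $(r_n)$ be positive, nonincreasing and satisfy (1.4). There are an identifiable $y\in C^m([0,1]\times\Theta)$ and an estimator such that, under (H1) and (H3), $\rho(\tilde P_n,P_0)=O(r_n)$ almost surely and in mean, uniformly in $P_0$.*

*Proof.* Replace $\phi$ by a nonnegative $C^\infty$ function supported in $[-1,1]$ whose integer translates sum to one. Lemma 2.2 remains true, as does (2.2) up to a constant. Proposition 4.3 and (4.7) did not use the refinement identity in (2.1).

A derivative of $y_j$ of order $k$ in $t$ and total order $k'$ in $\theta$ is now $O(a_jB^{j(k'-p(m-k))})$. For $k+k'\le m$ the exponent is negative, except for at most $m+1$ derivatives for which it is zero. These are $k=m$ and, when $p=1$, all those with $k+k'=m$.

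Divide the time interval into $W$ equal parts instead of two, where $W\ge m+2$ is a power of two, and take $N_0\ge2^pWC_2(W)$. Form $\mathbb R^W$-valued functions $f_j$ and $T_j$ for each exceptional derivative. Choose $u^j_{kz}$ perpendicular to all the corresponding vectors $T_j(k/N_j,z)$. Each $f_l$ has Lipschitz constants $Ca_lN_l$ in $t$ and $Ca_lB^l$ in $\theta$. So the proof of Proposition 4.3 gives uniform convergence of every exceptional derivative. It also gives (4.6) and (4.7), with constants depending on $W$.

Put $\hat c_j=(n^{-1}\sum_iV_i\Psi_{jk}(t_i))_k$ and $J=J(n)$. Let $\tilde P_n$ minimize $\sum_{j\le J}|c_j(P)-\hat c_j|^2$ over $\mathcal P(\Theta)$. Koksma's inequality gives $|\hat c_j-c_j(P_0)-\xi_j|\le CD_nN_j$. By (4.3), $N_J\le Cn^{1/4}$. Hence
$$e_J(\tilde P_n-P_0)\le2\zeta_J+CD_nN_J\le CZ_n\sqrt{N_J/n}.$$
We conclude as in (4.13). □

The consistency theorem of [3] uses only continuity of $y$, and not the differential equation. For this larger class the exponent is the one obtained by putting $m=0$, but the series condition disappears.

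**Theorem 6.2.** *Assume (H2), and let $(r_n)$ be positive and nonincreasing. Some procedure in some model of order $0$ satisfies $\sup_{P_0}E\rho(\tilde P_n,P_0)=O(r_n)$ if and only if $nr_n^{2p+2}\to\infty$. In that case the procedure can be least squares, with deterministic times and a model satisfying (A1)–(A7) of [3].*

*Proof.* Put $\kappa=2p+2$. Lemma 3.1 holds for $m=0$ if $\beta_s(f)$ is the modulus of continuity of $f$ at $2^{-s}$, by approximation with dyadic step functions. Lemma 3.2 and (4.1) follow as before. Uniform continuity of $y$ now gives $b_j\to0$, so $n_j\to\infty$.

For large $n$, let $j$ be least with $n\le n_j$. Then $j\to\infty$ with $n$. By (4.1) the maximal risk is at least $h_{j+1}/2$, and $nh_{j+1}^\kappa\ge n_{j-1}h_{j+1}^\kappa=c/b_{j-1}\to\infty$. This proves necessity.

For sufficiency, choose a positive nondecreasing sequence $\omega_s\to\infty$ with $\omega_{s+1}\le\sqrt2\,\omega_s$ and $\omega_s\le2^sr_{2^{s+2}}^\kappa$. Let $j(s)$ be the least $j\ge0$ with $B^{-\kappa j}\le\omega_s2^{-s}$. Then $j(s)$ increases to infinity in steps of at most one, and $B^{\kappa j(s)}2^{-s}\to0$. Define $a_j>0$ by
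$$a_j^2=\sup\{B^{\kappa j(s)}2^{-s}:j(s)\ge j\},$$
so that $a_j\to0$.

Choose $N_j$ distinct times $\tau_{jk}\in(2^{-j-1},2^{-j}]$, including the right endpoint, and call them the times of level $j$. Let $U^j$ consist of $M_j$ columns of a Hadamard matrix of order $N_j$. Set
$$y(\tau_{jk};\theta)=a_j\sum_zU^j_{kz}\phi_{j,z}(\theta),\qquad y(0;\theta)=0,$$
and interpolate linearly in $t$. This function is continuous because $a_j\to0$.

For odd $i\in(2^s,2^{s+1}]$, let $t_i$ cycle through the times of level $j(s)$, and put $t_1=0$. For even $i$, use a fixed sequence in which the $\tau_{jk}$ have positive limiting frequencies summing to one. Replace a term with $i\in(2^s,2^{s+1}]$ by $0$ if its level exceeds $j(s)$. The sampling distributions converge weakly to a measure which charges every $\tau_{jk}$. This gives (A6), and Lemma 2.2 gives (A7).

Let $s$ be large, $2^{s+1}<n\le2^{s+2}$, $j=j(s)$ and $\nu=P_n-P_0$. At most $CN_j$ distinct times have been used, so $(v(t_i;\nu))_i$ lies in a fixed subspace of at most that dimension. By (4.10) with $\Gamma=\nu$, its norm is at most that of the projection of the errors onto this subspace. Each time of level $j$ has been used at least $c2^s/N_j$ times. Consequently
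$$c2^sa_j^2\,E|x_j(\nu)|^2\le E\sum_iv(t_i;\nu)^2\le CN_j.$$
Thus $E|x_j(\nu)|_1^2\le CN_j^2B^{-\kappa j}\le CB^{-2j}$. Since $B^{-j}\le r_n$, Lemma 2.2 completes the proof. □

## 7 Concluding Remarks

For aggregate data with Gaussian errors, we have identified every nonincreasing rate which can be attached to the consistency theorem of [3] in some model of order $m\ge1$. Ordinary least squares attains each of these rates in a suitable model. Neither adaptive sampling nor a different estimator enlarges the set.

The lower bound applies to every such model, including those used in applications. The attaining models are artificial and depend on the rate, and a particular applied model may be much slower.

Two questions remain open. We do not know whether the unmodified estimator (1.3) attains every rate satisfying (1.4) in some jointly $C^m$ model, since Theorem 6.1 filters the data first. Also, our lower bound uses the linearity of $v$ in $P$, so it does not cover populations in which the individual dynamics depend on the distribution itself.
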